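# Whose Patience Governs Exploration? Sharp Welfare Bounds When Platforms Commit to Their Recommendation Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Ma, Ning and Sun find, in a stylized duopoly, that competition for a multi-homing user makes recommendation algorithms explore exactly as she would wish. We ask what competition delivers when firms publicly commit to algorithms that may depend freely on their own history with the user. We allow any number of firms and any finite learning technologies, provided that technologies are independent across firms, feedback is seen by both the user and the visited firm, and every firm can show uninformative mass-market content. Suppose that firms maximize discounted visits and that their discount rate $r_f$ is at most the user's rate $r_u$. Then every equilibrium gives the user at least the fraction $r_f/\big(r_u+\sqrt{r_u^2+r_f^2}\big)$ of the first-best surplus available without the two most visited firms. No larger function of $r_u/r_f$ is valid, even for the best equilibrium. We also solve the exponential-bandit market in the limit of rare matches and fast learning. For any fixed number of firms above one, all equilibria discover matches at the firms' discount rate and give the user the share $r_f/(r_f+r_u)$ of the first best.

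**Keywords:** bandit, multi-homing, recommendation algorithm, competition, attention, commitment, Gittins index, price of anarchy.

## 1 Introduction

Content platforms learn a user's tastes by experimenting on her, and they are paid for her time. Since they usually charge no price, her main protection is the option to switch. Whether this option aligns their algorithms with her long-run interest is a basic question for the regulation of digital markets.

Cao, Ma, Ning and Sun (2022), henceforth CMNS, give an encouraging answer. In their duopoly, each firm solves the user's exploration problem at her discount rate. The firms' own discount rate drops out, and the user obtains the first best. Their analysis has two user types and three content types per firm. Algorithms are functions of the current belief, and the user ranks the two current recommendations by content type.

That analysis leaves out one instrument. A firm that can commit to its algorithm can control the *pace* of personalization. It can pad the feed with mass-market content and promise an occasional experiment, and a forward-looking user will wait for it. The wait acts as a price, paid in attention.

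We allow firms to commit to such algorithms and address two questions. First, how much of the value of personalization does competition secure for the user? Second, whose discount rate determines the speed of exploration?

The first question has a sharp answer across all finite learning technologies that are independent across firms and have commonly observed feedback. Let firms maximize discounted visits, and let $k=r_u/r_f\ge1$, the case that CMNS emphasize. In every equilibrium the user receives at least

$$\varphi(k)=\sqrt{1+k^2}-k=\frac{r_f}{r_u+\sqrt{r_u^2+r_f^2}}$$

times the first-best surplus of the market without its two most visited firms (Proposition 1). If only one firm is removed, the bound holds with $\varphi(k)/2$, which covers duopoly. The constant $\varphi(k)$ cannot be improved for any $k\ge 1$, even by selecting the best equilibrium or removing any fixed number of firms (Proposition 2). It is about 41% when patience is equal and about 5% when $k=10$.

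We answer the second question in the exponential-bandit model, in the limit where matches are rare and learning could be fast. For every fixed $n\ge2$ and every $k>0$, all equilibria discover matches at rate $r_f$. The user receives the fraction $r_f/(r_f+r_u)$ of the first best (Proposition 3). This holds whether firms maximize visits or, as in CMNS, engagement. Under the engagement objective, a user who is less patient than the firms is worse off in this duopoly than as the captive of a monopoly.

Section 2 reviews the literature and Section 3 sets up the model. Section 4 gives the welfare guarantee, Section 5 studies the speed of exploration, and Section 6 concludes. Proofs are in the Appendix.

## 2 Literature Review

**Competing Bandits**

The closest paper is CMNS, from which we take the long-lived multi-homing user, the uninformative mass-market content and the two discount rates. We do not contradict their equilibrium result. Our firms have more strategies, and our user responds to each announced algorithm as a whole.

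Aridor et al. (2025) study competing bandits with short-lived users. Jagadeesan, Jordan and Haghtalab (2022) show that platforms competing for a population of users need not be perfectly aligned with them. Zheng et al. (2026) study platforms that make strategic reports to a user's agent. Calvano et al. (2024) study content selection with a reduced-form user and list tight alignment guarantees as an open issue. We obtain a tight guarantee in a different model, with an optimizing user and competing firms. In Bergemann and Välimäki (1996), competition in prices produces efficient experimentation. Here the only price is delay, which destroys surplus.

**Attention and Information Provision**

Hébert and Zhong (2022), Koh and Sanguanmoo (2022), and Saeedi, Shen and Shourideh (2024) study a single sender who delays information to prolong engagement. The last paper shows that relative patience determines the form of the delay. Knoepfle (2020) studies competing senders and constructs an equilibrium that transmits all information in minimal time. The random delay in our Lemma 3 is borrowed from this literature. Our firms do not know the user's tastes and can generate information only through a given technology.

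**Welfare Guarantees**

Banerjee et al. (2025) prove a constant price of anarchy for static competitive disclosure. Like them, and like Hartline, Hoy and Taggart (2014) for auctions, we use deviations to bound the distribution of the winning offer. Our treatment of the user's problem is the prevailing-charge argument of Weber (1992), together with the retirement formula of Whittle (1980). Our bound on the first best is the Lagrangian relaxation of Whittle (1988).

## 3 Model

In each period $t=0,1,\dots$, a user visits one of $n$ firms or a non-strategic provider of mass-market content. A mass-market item gives utility $c>0$. Her *surplus* $R_t$ is her utility in period $t$ minus $c$.

### 3.1 Information and Learning

Each firm has a *technology*. This consists of a finite set of hidden states with a common prior and a finite set of content types. For each state and content type, it specifies a finitely supported joint law of the surplus, a signal and the next state. We assume the following throughout.

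1. Technologies are independent across firms, and a firm's state moves only when it is visited.
2. The user and the visited firm both observe the content, the surplus and the signal.
3. Each firm has a mass-market type $M$, which gives zero surplus, reveals nothing and leaves the state unchanged.

Firms may differ, surpluses may be negative, and tastes may be arbitrarily correlated within a firm's catalog. Because the state can move, the model also covers satiation, habit formation and irreversible choices of format.

### 3.2 Firms' Decisions

An *algorithm* maps the firm's own history of content, surpluses and signals to a lottery over content types. It does not depend on calendar time or on the user's activity elsewhere. Firms choose algorithms simultaneously. The user observes the algorithms and chooses a visiting policy. She sees an item only when she visits.

Write $\beta=1-r_u$ and $\delta=1-r_f$ for the discount factors, both in $(0,1)$, and let $k=r_u/r_f$. Let $D_t^j$ indicate a visit to firm $j$. The user's welfare and firm $j$'s *attention share* are

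$$W=r_uE\sum_t\beta^tR_t,\qquad u_j=r_fE\sum_t\delta^tD_t^j .$$

Note that $\sum_ju_j\le1$. Firms maximize $u_j$ unless stated otherwise. In Section 5 we also allow the *engagement* objective of CMNS, $r_fE\sum_t\delta^tD_t^j(c+R_t)$.

An *equilibrium* consists of an optimal user policy for every profile of algorithms and a possibly mixed Nash equilibrium among the firms. The user may break ties in any measurable way.

For a set $A$ of firms, the *first best* $W^*(A)$ is the largest welfare attainable by a planner who chooses both visits and content adaptively, using the firms in $A$ and the outside provider.

### 3.3 User's Behavior

Fix the algorithms. For each firm, draw in advance the trajectory that would occur if it were visited forever. Number its visits $i=0,1,\dots$. Let $h_i$ be the history before visit $i$ and $Q_i$ the surplus of that visit. The value of staying with this firm at a cost of $m$ per visit is

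$$S_i(m)=\sup_{\tau\ge i}\;r_uE\Big[\sum_{i\le l<\tau}\beta^{l-i}(Q_l-m)\,\Big|\,h_i\Big],$$

where $\tau$ ranges over stopping times. Define the Gittins index, the *charge* and the *promised surplus* by

$$\Gamma_i=\min\{m:S_i(m)=0\},\qquad x_i=\max\{0,\min_{l\le i}\Gamma_l\},\qquad Y_i=S_i(x_i).$$

The charge is the flow of surplus that the firm is effectively offering.

For $m\ge0$, let $\tau_j(m)$ be the number of visits on firm $j$'s trajectory with charge above $m$. Put $T(m)=\sum_j\tau_j(m)$ and $T_{-j}(m)=\sum_{j'\ne j}\tau_{j'}(m)$. Let $Z_t$ be the charge of the visit made in period $t$, with $Z_t=0$ at the outside provider. Let $\bar Y_t$ be the sum of the firms' current promised surpluses, and let $H_t$ be the user's history at the start of period $t$.

**Lemma 1** *Every optimal user policy has the following properties.*

*(a) Almost surely, for all $t$ and all $m\ge0$, $Z_t>m$ if and only if $t<T(m)$.*

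*(b) $\bar Y_t=E[r_u(R_t-Z_t)+\beta\bar Y_{t+1}\mid H_t]$.*

*(c) $W=r_uE\sum_t\beta^tZ_t=\int_0^\infty(1-E\beta^{T(m)})\,dm$.*

*(d) If visit $i$ of firm $j$ has charge above $m\ge 0$ and $T_{-j}(m)<\infty$, then that visit takes place no later than period $i+T_{-j}(m)$.*

**Lemma 2** *An equilibrium exists under either objective.*

## 4 Competition

Lemma 1 turns competition into a contest. A higher charge moves a firm ahead in the user's queue, while a lower charge makes the firm's surplus last for more visits. Throughout this section, $k\ge1$ and firms maximize attention.

### 4.1 Converting Surplus into Attention

Fix an equilibrium and define

$$G(m)=E\delta^{T(m)},\qquad g(x)=\sup_{0\le m<x}G(m)\ \text{ for }x>0,\qquad g(0)=0 .$$

The expectation includes the firms' mixing. The function $g$ is nondecreasing, equals $G$ almost everywhere, and equals one for large $x$. Since $\beta\le\delta$, Lemma 1(c) gives

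$$W\ge\int_0^\infty(1-g(x))\,dx. \tag{1}$$

Suppose that firm $j$ deviates to an algorithm with charges $x_i$. Its new trajectory is independent of $T_{-j}$, and $E\delta^{T_{-j}(m)}\ge G(m)$. By Lemma 1(d), equilibrium requires

$$u_j\ge r_fE\sum_i\delta^ig(x_i). \tag{2}$$

Summarize an algorithm by the random variable $X=x_\xi$, where $\xi$ is independent of the trajectory and $P(\xi=i)=r_u\beta^i$. Lemma 1(c), applied to a single firm with surpluses $Q_i-m$, gives

$$S_0(m)=E(X-m)^+\qquad(m\ge0). \tag{3}$$

Now let the firm show $M$ for a random number of visits before starting the algorithm. Making this delay as long as the user will tolerate at charge $m$ yields the following inequality.

**Lemma 3** *For every algorithm of firm $j$ whose first item is a fixed type other than $M$, and every $m>0$,*

$$k\,u_j\ \ge\ \frac{g(m)-u_j}{m}\,E(X-m)^++E\,g(\min\{X,m\}). \tag{4}$$

### 4.2 The Welfare Guarantee

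If the user is poorly served, then $g$ is large at low charges. By (4), a firm with valuable technology could then capture much attention. Attention shares sum to at most one, so this limits how much value can go undelivered.

The benchmark must leave out at least one firm, as in Bertrand competition. A lone firm can show $M$ forever to an indifferent user and deliver nothing.

**Proposition 1** *Let $k\ge1$ and let firms maximize attention. In any equilibrium, label the firms so that $u_1\ge\dots\ge u_n$. Then*

$$W\ge\varphi(k)\,W^*(\{3,\dots,n\})\qquad\text{and}\qquad W\ge\tfrac12\varphi(k)\,W^*(\{2,\dots,n\}),$$

*where $\varphi(k)=\sqrt{1+k^2}-k$.*

When the technologies are independent copies of one another, write $W^*_{n_0}$ for the first best with $n_0$ firms.

**Corollary 1.1** *Suppose in addition that technologies are identical and $n\ge2$. Every equilibrium satisfies*

$$W\ge\varphi(k)\max\Big\{1-\frac2n,\ \frac{n-1}{2n}\Big\}W_n^* .$$

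*Moreover, if $n_0\ge1$, $\varepsilon\in(0,1)$ and $n\ge kn_0/\varepsilon^2$, then $W\ge(1-\varepsilon)^2W^*_{n_0}$.*

Thus a number of competitors proportional to $r_u/r_f$ nearly replaces one perfectly aligned platform. Proposition 3 below shows that this order is necessary.

The constant $\varphi(k)$ is exact. The loss does not come from bad equilibrium selection or from a dominant firm.

**Proposition 2** *Fix $k\ge1$, an integer $d\ge0$ and $\eta>0$. There is a market with attention-maximizing firms and $r_u/r_f=k$ in which every equilibrium satisfies*

$$W<(\varphi(k)+\eta)\,W^*(A)$$

*for every set $A$ that omits at most $d$ firms.*

The construction has many firms and short periods. Each firm must choose between a format of moderate value and a format with a small chance of very high value. The planner assigns almost all firms to the second format. In every equilibrium, almost none of them use it.

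## 5 The Speed of Exploration

We now turn to a pure learning problem, a discrete-time version of the exponential bandit of Keller, Rady and Cripps (2005). Each firm has $M$ and one niche type $N$. The user is permanently *matched* with a firm's niche with probability $p$, independently across firms.

For a matched user, each niche item is a *hit* with probability $\alpha$ and then gives utility $(1+c)/\alpha$. Every other niche item gives utility zero. The mean surplus from $N$ is therefore $1$ if she is matched and $-c$ if she is not. Let $\theta$ be the period of the first hit, with $\theta=\infty$ if there is none.

We fix $n$, $k$ and $c$, and consider any sequence of markets with

$$p\to0,\qquad\alpha\to0,\qquad \frac{r_u}{p\,\alpha}\to0. \tag{5}$$

Matches are rare and a single item rarely reveals one. However, items arrive so quickly that a thorough search costs the user almost nothing.

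**Proposition 3** *Fix $n\ge2$ and $k>0$. Let firms maximize either attention or engagement. Under (5), $W_n^*/(np)\to1$, and every sequence of equilibria satisfies*

$$\frac{P(r_f\theta<s)}{np}\to1-e^{-s}\quad\text{for every }s>0,\qquad\qquad\frac{W}{W_n^*}\to\frac{r_f}{r_f+r_u}.$$

*Under first-best policies, by contrast, $P(r_f\theta<s)/(np)\to1$ for every $s>0$.*

The intuition is that each firm owns a stock $p$ of expected surplus. Holding the user for one period at charge $m$ uses up $r_um$ of this stock. Spending faster puts the firm ahead of its rivals, but the firm values being ahead only through its own discounting. The stock is therefore run down at rate $r_f$. Adding firms enlarges the total stock without changing this rate.

The user's share is the one she would receive in Rubinstein (1982) bargaining with frequent offers. Here the remainder is lost through delay. The share is less than $2\varphi(k)$, so for large $n$ this ordinary bandit market is within a factor of two of the worst case.

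An engagement-maximizing monopoly with a captive user, as in Section 3 of CMNS, has no reason to ration its experiments.

**Corollary 3.1** *Let $k\ge1$ and let firms maximize engagement. Under (5), the user's welfare with $n\ge2$ competitors, divided by her welfare as the captive of one of them, converges to $n/(1+k)$. In this limit, competition hurts her if $r_u>(n-1)r_f$.*

**Table 1: The limit (5) with $r_u\ge r_f$ and the engagement objective**

| Market | User's surplus |
|---|---|
| Planner with $n$ catalogs | $np$ |
| Monopoly with one catalog and a captive user | $p$ |
| $n\ge2$ competing firms | $np\,r_f/(r_f+r_u)$ |

## 6 Conclusion

When platforms commit to their algorithms, the protection that competition guarantees depends on relative patience. If users and firms are similarly patient, competition secures a constant share of the surplus available without the largest firms. If firms are much more patient, that share can be small in every equilibrium. In the rare-match market, the firms' discount rate sets the speed of exploration, which reverses the finding of CMNS.

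Several limitations remain. We have not determined the best constant when only one firm is removed from the benchmark, or when $r_u<r_f$. Proposition 2 shows sharpness among bounds that depend only on $r_u/r_f$, not for each fixed period length. Proposition 3 is a limit result. Finally, we assume independence across firms, common observation of feedback, and a user who knows the algorithms.

## Appendix

### Proof of Lemma 1

The Bellman equation for stopping is

$$S_i(m)=\max\{0,\ E[r_u(Q_i-m)+\beta S_{i+1}(m)\mid h_i]\},$$

and by continuity in $m$ the second term attains the maximum whenever $m\le\Gamma_i$.

We have $Y_0=0$. If $x_{i+1}<x_i$, then $\Gamma_{i+1}\le x_{i+1}$, so $Y_{i+1}=S_{i+1}(x_i)=0$. Hence $Y_{i+1}=S_{i+1}(x_i)$ in all cases, and

$$Y_i\ge E[r_u(Q_i-x_i)+\beta Y_{i+1}\mid h_i],\qquad\text{with equality if }x_i>0. \tag{A1}$$

The promised surpluses of unvisited firms are nonnegative and do not move. By independence, (b) therefore holds with "$\ge$" under every policy. Multiply by $\beta^t$ and sum. Since at most $T(m)$ periods have $Z_t>m$,

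$$W\le r_uE\sum_t\beta^tZ_t=E\int_0^\infty r_u\sum_t\beta^t1\{Z_t>m\}\,dm\le E\int_0^\infty(1-\beta^{T(m)})\,dm. \tag{A2}$$

Consider the policy that visits the lowest-numbered firm with the highest charge if that charge is positive, and the outside provider otherwise. It leaves a firm only when that firm's charge drops, so every firm not being visited has $Y=0$. It also takes charges in decreasing order. Both inequalities in (A2) are thus equalities for this policy, and hence for every optimal policy.

Equality in the first gives (b). Equality in the second gives (a) for almost every $m$, and then for all $m$ by right-continuity. Together they give (c).

For (d), note that $T(m)\ge T_{-j}(m)+i+1$. By (a), the first $T_{-j}(m)+i+1$ periods all have charge above $m$. At most $T_{-j}(m)$ of them go to rivals, so at least $i+1$ go to firm $j$. ∎

### Proof of Lemma 2

Simon and Zame (1990) prove the following. Suppose that strategy spaces are compact metric spaces, and that payoff vectors are given by a bounded upper hemicontinuous correspondence with nonempty compact convex values. Then some Borel selection of the correspondence has a mixed equilibrium.

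Algorithms and behavioral user policies form countable products of simplices, which are compact metric spaces. All payoffs are jointly continuous because of discounting. By the maximum theorem, the firms' payoff vectors under optimal user policies form a bounded upper hemicontinuous correspondence with nonempty compact values. The values are convex because the user can randomize among optimal policies. The theorem applies, and the measurable selection theorem provides optimal policies that generate the selected payoffs. ∎

### Proof of Lemma 3

If $S_0(m)=0$, the claim follows from (2), (3) and $r_f\delta^i\ge r_u\beta^i/k$.

Otherwise, take $0<z<S_0(m)/(km)$. Let the firm show $M$ for $L$ visits and then start the given algorithm, where $L$ is geometric on $\{0,1,\dots\}$ with mean $z/r_f$. Then $E\delta^L=1/(1+z)$ and $E\beta^L=1/(1+kz)$.

The user recognizes the start because its item is not $M$. At any history containing only $M$, she can wait for the start and then stop optimally. At cost $m$ per visit, this is worth

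$$\frac{S_0(m)-kzm}{1+kz}>0 .$$

So visits $0,\dots,L$ have index above $m$. For $i\ge1$, visit $L+i$ has the original algorithm's index $\Gamma_i$. The charge of visit $L+i$ is therefore at least $\min\{m,x_i\}$ for all $i\ge0$. By (2),

$$(1+z)u_j\ge z\,g(m)+r_fE\sum_i\delta^ig(\min\{m,x_i\})\ge z\,g(m)+\frac1kE\,g(\min\{X,m\}).$$

Multiply by $k$, let $kz\uparrow S_0(m)/m$, and use (3). ∎

### Proof of Proposition 1

**Step 1: The first best.** For $a\ge0$, let $S_j^*(a\mid h)$ be the value at history $h$ of choosing both firm $j$'s content and a stopping time, at cost $a$ per visit. Write $S_j^*(a)$ for its initial value.

This value is nonnegative and satisfies the Bellman inequality for each content type. Let $h^j_t$ be firm $j$'s history at the start of period $t$. Under any policy of the planner,

$$\beta^tS_j^*(a\mid h_t^j)+r_u\sum_{t'<t}\beta^{t'}D_{t'}^j(R_{t'}-a)$$

is a bounded supermartingale. Summing over firms, and noting that $R_t-a\le0$ at the outside provider, gives

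$$W^*(A)\le a+\sum_{j\in A}S_j^*(a). \tag{A3}$$

By discounted dynamic programming, a deterministic algorithm attains $S_j^*(a)$. If $S_j^*(a)>0$, its first item is not $M$, since starting with $M$ yields at most $\beta S_j^*(a)$. So Lemma 3 applies to this algorithm, and $S_j^*(a)=E(X-a)^+$.

**Step 2: Choice of the deviation.** Fix $d\in\{1,2\}$ with $d<n$, since otherwise the corresponding benchmark is zero. Let $A=\{d+1,\dots,n\}$ and $u=u_{d+1}$. Then $u\le1/2$ and $\sum_{j\in A}u_j\le1-du$. Define

$$\lambda=\sup_{m>0}\frac{g(m)-u}{m}>0,$$

and take a sequence $m_l$ along which the ratio tends to $\lambda$.

If $\lambda=\infty$, then $m_l\to0$, and (4) rules out $S_j^*(0)>0$ for every $j\in A$. Then $W^*(A)=0$ by (A3), and there is nothing to prove.

Otherwise, choose the unit of surplus so that $\lambda=1$. Then $g(x)\le u+x$ for all $x$, and $\limsup m_l\le1-u$. Put

$$a=\sup_{0\le x\le1-u}\big(x-g(x)\big)\ge0 .$$

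By monotonicity, $g(x)\ge(x-a)^+-o(1)$ uniformly on $[0,m_l]$. For $j\in A$ with $S_j^*(a)>0$, apply (4) to the algorithm from Step 1. Since $u_j\le u$ and $X$ is bounded,

$$ku_j\ge E(X-m_l)^++E(\min\{X,m_l\}-a)^+-o(1)\ge E(X-a)^+-o(1).$$

Hence $S_j^*(a)\le ku_j$ for all $j\in A$, and (A3) gives

$$W^*(A)\le a+k(1-du). \tag{A4}$$

**Step 3: The user's welfare.** By (1),

$$W\ge\frac{(1-u)^2}{2}+\int_0^{1-u}\big(u+x-g(x)\big)\,dx,$$

and the integrand is nonnegative. Take $b\le1-u$ with $a'=b-g(b)\ge0$. On $[b-a',b]$ we have $g(x)\le b-a'$, so this interval contributes at least $a'u+a'^2/2$. Letting $a'\to a$ gives

$$2W\ge(1-u)^2+2au+a^2. \tag{A5}$$

**Step 4: Comparison.** Write $\varphi=\varphi(k)\in(0,1)$, so that $2k\varphi=1-\varphi^2$. For $d=2$, (A4) and (A5) give

$$2W-2\varphi W^*(A)\ge(a+u-\varphi)^2+2u\varphi(1-\varphi)\ge0 .$$

For $d=1$, use $a^2-\varphi a\ge-\varphi^2/4$ and $1-u\ge1/2$:

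$$2W-\varphi W^*(A)\ge(1-u)^2-\frac{(1-\varphi^2)(1-u)}2-\frac{\varphi^2}4\ge\frac{\varphi^2(1-u)}2-\frac{\varphi^2}{4}\ge0 .\qquad∎$$

### Proof of Corollary 1.1

Split $W_n^*$ into the discounted surpluses collected at each firm. A planner who keeps the $n-d$ largest contributors can simulate the other firms while visiting the outside provider. Hence $W^*_{n-d}\ge(1-d/n)W_n^*$, and the first claim follows from Proposition 1.

For the second claim, assume $W^*_{n_0}>0$ and put $m=(1-\varepsilon)W^*_{n_0}$. By (A3), $S_n^*(m)\ge\varepsilon W^*_{n_0}/n_0$. Since $u_n\le1/n$, inequality (4) gives

$$g(m)\le\frac1n\Big(1+\frac{km}{S_n^*(m)}\Big)\le\frac{kn_0}{n\varepsilon}\le\varepsilon .$$

By (1), $W\ge m(1-g(m))\ge(1-\varepsilon)^2W^*_{n_0}$. ∎

### An Accounting Lemma

The remaining proofs use the fact that charges must eventually be backed by surplus.

**Lemma A** *Let $Y_t\ge0$, $Z_t\ge0$ and $R_t$ be uniformly bounded, with $Y_t$ and $Z_t$ known at $H_t$. Let $\varsigma$ be a stopping time. Suppose that $Y_t=E[r_u(R_t-Z_t)+\beta Y_{t+1}\mid H_t]$ on $\{t<\varsigma\}$, and that $R_t\le0$ on $\{t+1<\varsigma\}$. Define*

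$$e_t=r_uE[Z_t;\,t<\varsigma],\qquad y_t=E[Y_t;\,t<\varsigma],\qquad b_t=E[r_uR_t^++Y_{t+1};\,\varsigma=t+1].$$

*Then, for every $t$,*

$$\sum_{t'<t}e_{t'}\le y_t+\sum_{t'<t}b_{t'},\qquad\qquad\sum_{t'\ge t}(e_{t'}+r_uy_{t'})\le\sum_{t'\ge t}b_{t'}. \tag{A6}$$

*Proof.* Taking expectations on $\{t<\varsigma\}$ gives $e_t+y_t-\beta y_{t+1}\le b_t$. Summing over the periods before $t$ gives the first inequality. The same partial sums show that $\sum_ty_t<\infty$, because $y_t$ is bounded and $\sum_tb_t<\infty$. Summing from $t$ onward then gives the second inequality. ∎

### Proof of Proposition 2

**The market.** Put $a=\varphi(k)$ and fix a small $\varepsilon>0$. For large $n$, define

$$v_j=\max\{a,j/n\}+\frac j{n^2},\qquad m_j=v_j-\frac1{2n^2},\qquad w=\frac{(1-\varepsilon)k}{n}.$$

Thus $m_l>\max\{a,l/n\}$, and $v_j>m_l$ if and only if $j\ge l$.

Besides $M$, firm $j$ has two content types, $B$ and $J$. Each has a hidden constant surplus, and these are independent:

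- the surplus of $B$ is $v_j$ with probability $1/(j+1)$, and zero otherwise;
- the surplus of $J$ is $n$ with probability $w/n$, and zero otherwise.

Whichever is shown first becomes the firm's format, and the other then behaves like $M$. There are no further signals.

Below, $o(1)$ refers to $r_u=kr_f\to0$ with $n$ fixed, uniformly over equilibria. Constants in $O(\cdot)$ do not depend on $n$.

**Step 1: The first best.** Let $A$ omit at most $d$ firms. The planner tries $B$ at the firms of $A$ with $j\le\sqrt n$, tries $J$ at the rest, and then keeps the best content found.

All trials of $B$ fail with probability at most $2^d/\sqrt n$. The probability that some trial of $J$ succeeds is asymptotic to $(1-\varepsilon)k/n$. Letting first $r_u\to0$ and then $n\to\infty$, we obtain, uniformly in $A$,

$$\liminf W^*(A)\ge a+(1-\varepsilon)k. \tag{A7}$$

**Step 2: A consequence of equilibrium.** Suppose that firm $j$ always shows $B$. Then $S_0(m_j)\ge(v_j-m_j)/(j+1)-r_um_j>0$ for small $r_u$. So with probability $1/(j+1)$ all its charges exceed $m_j$, and (2) gives $u_j\ge G(m_j)/(j+1)$.

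These bounds sum to at most one. The arithmetic–geometric mean inequality gives $\prod_lG(m_l)\le(n+1)!/n^n$, so

$$\frac1n\sum_l\ln\frac1{G(m_l)}\ge1-O\Big(\frac{\ln n}n\Big). \tag{A8}$$

**Step 3: A consequence of feasibility.** On firm $j$'s equilibrium trajectory, let $\sigma_j$ be the first visit whose item is not $M$. If $\sigma_j<\infty$, let $z_j$ be the charge and $V_j$ the surplus of that visit. Let $B_j$ and $J_j$ be the events that each format is chosen. Let $C_j(m)$ count the visits before $\sigma_j$ with charge above $m$.

Condition on the algorithms, the $\sigma_j$ and the formats. This determines $z_j$ and $C_j$, while the hidden surpluses keep their independent priors. Unless both $z_j$ and $V_j$ exceed $m$, we have $\tau_j(m)\le C_j(m)+1$. The conditional expectation of $\delta^{T(m_l)}$ is therefore at least

$$\delta^{\,n+\sum_jC_j(m_l)}\Big(1-\frac wn\Big)^n\prod_{j\ge l:\ B_j,\ z_j>m_l}\frac j{j+1}.$$

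Apply Jensen's inequality and average over $l$. Use $\ln(1+1/j)\le1/j$, and note that at most $nx\,1\{x>a\}$ of the $m_l$ lie below $x$. This gives

$$\frac1n\sum_l\ln\frac1{G(m_l)}\le\sum_jE\Big[|\ln\delta|\sum_{i<\sigma_j}x_i^j1\{x_i^j>a\}+1\{B_j,\,z_j>a\}\frac{\min\{j/n,z_j\}}j\Big]+O\Big(\frac1n\Big)+o(1). \tag{A9}$$

By (A1), Lemma A applies to firm $j$'s own trajectory with $\varsigma=\min\{\sigma_j+1,\tau_j(a)\}$. If $1\le\varsigma\le\sigma_j$ and $\varsigma<\infty$, the last item was $M$ and the charge has just dropped, so the terminal term is zero. If $\varsigma=\sigma_j+1<\infty$, then $z_j>a$ and $Y_\varsigma=S_\varsigma(z_j)\le(V_j-z_j)^+$. Thus

$$r_uE\sum_{i<\sigma_j}x_i^j1\{x_i^j>a\}\le E[(V_j-z_j)^+;\ \sigma_j<\infty,\ z_j>a]+r_un .$$

Substitute this into (A9), using $|\ln\delta|/r_u\to1/k\le1$. On $B_j\cap\{z_j>a\}$, firm $j$'s conditional contribution is at most

$$\frac{\min\{j/n,z_j\}+(v_j-z_j)^+}{j}\le\frac1n+\frac1{n^2}.$$

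On $J_j$ it is at most $w/k=(1-\varepsilon)/n$, and otherwise it is zero. With $f=\frac1n\sum_jP(J_j)$, the right side of (A9) is at most $1-\varepsilon f+O(1/n)+o(1)$. Comparing with (A8) gives

$$\varepsilon f\le O\Big(\frac{\ln n}{n}\Big)+o(1).$$

**Step 4: Conclusion.** In any period, the surplus is at most the largest hidden surplus of $B$ plus $\sum_jV_j1\{J_j\}$. That largest surplus equals $v_j$ with probability $\frac1{j+1}\prod_{l>j}\frac l{l+1}=\frac1{n+1}$. Hence

$$W\le\frac{1}{n+1}\sum_jv_j+kf=\frac{1+a^2}2+O\Big(\frac1n\Big)+kf .$$

Let $r_u\to0$, then $n\to\infty$, then $\varepsilon\to0$. With (A7), the upper limit of $W/W^*(A)$, taken uniformly over equilibria and sets $A$, is at most $(1+a^2)/(2(a+k))$. This equals $a=\varphi(k)$, because $2ka=1-a^2$. ∎

### Proof of Proposition 3

All limits refer to (5). Define

$$\bar m=\frac{np}k,\qquad\vartheta=1-\frac1n,\qquad\kappa=1+np+\frac{r_u(1+c)}\alpha\to1,$$

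and rescale the equilibrium charges and durations by

$$\zeta(s)=Z_{\lfloor s/r_f\rfloor}/\bar m,\qquad\Lambda(x)=r_fT(x\bar m).$$

By Lemma 1(a), $\zeta(s)>x$ if and only if $s<\Lambda(x)$. Let $F$ be the event that the user has no match. Then $P(F)\to1$, $\theta=\infty$ on $F$, and $P(\theta<\infty)\le np$.

**Step 1: The first best.** Surplus is nonpositive before the first hit, and its conditional mean is at most one afterward. Every policy therefore has

$$W\le\kappa E\beta^\theta\le\kappa np. \tag{A10}$$

For a fixed $K$, the planner can try each niche $\lceil K/\alpha\rceil$ times and keep the first that produces a hit. The length of this search, multiplied by $r_u$, is $o(p)$. So $W_n^*\ge np(1-e^{-K}-o(1))$. As $K$ is arbitrary, $W_n^*/(np)\to1$. By (A10), a first-best policy has $E\beta^\theta/(np)\to1$, which implies the last claim of the proposition.

**Step 2: Feasibility.** By Lemma 1(b), Lemma A applies to $(\bar Y_t,Z_t,R_t)$ with $\varsigma=\theta+1$. A firm's promised surplus is at most its posterior probability of a match. Hence $\bar Y_{\theta+1}\le1+np$ and

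$$b_t\le\kappa P(\theta=t),\qquad e_t\ge r_uE[Z_t;F]. \tag{A11}$$

Since $r_u\sum_tZ_t=np\int_0^\infty\zeta=np\int_0^\infty\Lambda$, inequality (A6) gives

$$E\Big[\int_0^\infty\Lambda(x)\,dx;\ F\Big]\le\kappa. \tag{A12}$$

**Step 3: A deviation.** Let $\ell=\lceil\alpha/(nr_f)\rceil$, which tends to infinity. Suppose that firm $j$ shows $N$ on every $\ell$-th visit and $M$ on the others until it obtains a hit, and shows $N$ thereafter.

At visit $i$, if there has been no hit, its posterior is at least $p(1-\alpha)^{i/\ell}$. The user can stay through the next niche item and continue only after a hit. For $m\in[0,1]$, this gives

$$S_i(m)\ge\beta^\ell p(1-\alpha)^{i/\ell}\alpha(1-m)-r_uc-r_u\ell m .$$

Therefore $S_i(x\bar m)/(p\alpha)\ge e^{-nr_fi}-x-o(1)$, uniformly for $x\in[0,1]$ and bounded $r_fi$. After a hit, the index is one. So for any fixed $\varepsilon>0$ and $\bar s$, eventually

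$$x_i>\bar m\,e^{-n(r_fi+\varepsilon)}\quad\text{on every path, whenever }r_fi\le\bar s .$$

Apply Lemma 1(d), and use that $\delta^{y/r_f}\to e^{-y}$ uniformly on $[0,\infty]$. The deviation's attention share $u_j'$ satisfies

$$u_j'\ge\int_0^{\bar s}e^{-s}E\,\delta^{T_{-j}(\bar me^{-n(s+\varepsilon)})}ds-o(1)\ge\int_0^\infty e^{-s}E\,\delta^{T_{-j}(\bar me^{-ns})}ds-\varepsilon-e^{-\bar s}-o(1).$$

Under the attention objective, $u_j\ge u_j'$. Under the engagement objective, the equilibrium payoff is at most $cu_j+p$. The deviation earns at least $cu_j'-c/\ell$, because its trials before a hit cost at most $c$ each and occupy only every $\ell$-th visit. In both cases, $u_j\ge u_j'-o(1)$.

The arithmetic–geometric mean inequality gives $\sum_j\delta^{T_{-j}}\ge n\delta^{\vartheta T}$. Sum over $j$, use that $\varepsilon$ and $\bar s$ are arbitrary, and substitute $x=e^{-ns}$. With $\Delta(x)=\Lambda(x)-\ln(1/x)$, we obtain

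$$E\int_0^1e^{-\vartheta\Delta(x)}\,dx\le1+o(1). \tag{A13}$$

**Step 4: The path of charges.** Let $\psi(v)=e^{-v}-1+v\ge0$. Add $\vartheta$ times (A12) to (A13), and use $\int_0^1\ln(1/x)\,dx=1$ and $P(F)\to1$. This gives

$$E\Big[\int_0^1\psi(\vartheta\Delta(x))\,dx+\vartheta\int_1^\infty\Lambda(x)\,dx;\ F\Big]\to0 .$$

For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with $|v|\le\varepsilon+C_\varepsilon\psi(v)$ for all $v$. Since $\vartheta>0$, it follows that

$$E\Big[\int_0^\infty|\zeta(s)-e^{-s}|\,ds;\ F\Big]=E\Big[\int_0^\infty\big|\Lambda(x)-(\ln(1/x))^+\big|\,dx;\ F\Big]\to0. \tag{A14}$$

The equality holds because both integrals measure the area between the same two curves.

**Step 5: The time of discovery.** Fix $s\ge0$ and let $t=\lceil s/r_f\rceil$. By (A11) and (A14),

$$\sum_{t'<t}e_{t'}\ge np(1-e^{-s}-o(1)),\qquad\sum_{t'\ge t}e_{t'}\ge np(e^{-s}-o(1)).$$

The second inequality in (A6) then gives $P(t\le\theta<\infty)\ge np(e^{-s}-o(1))$. Hence $P(\theta<t)\le np(1-e^{-s}+o(1))$.

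At $s=0$, the same inequality gives $r_u\sum_{t'}y_{t'}=o(p)$. For $0<\varepsilon<s$, some period between $(s-\varepsilon)/r_f$ and $s/r_f$ therefore has $y=o(p)$. The first inequality in (A6), applied at that period, gives $P(\theta<t)\ge np(1-e^{-(s-\varepsilon)}-o(1))$. Thus $P(r_f\theta<s)/(np)\to1-e^{-s}$.

**Step 6: Welfare.** By Step 5, $E\beta^\theta/(np)\to\int_0^\infty e^{-ks}e^{-s}ds=1/(1+k)$. So (A10) gives $\limsup W/(np)\le1/(1+k)$. Conversely, Lemma 1(c) and (A14) give

$$\frac W{np}\ge E\Big[\int_0^\infty\beta^{\lfloor s/r_f\rfloor}\zeta(s)\,ds;\ F\Big]\to\frac1{1+k}=\frac{r_f}{r_f+r_u}.\qquad∎$$

### Proof of Corollary 3.1

A monopoly with a captive user maximizes $r_f\sum_t\delta^tER_t$, and $ER_t\le p$ in every period. The search in Step 1 above, with one firm and discount factor $\delta$, shows that its optimal algorithm has $r_f\sum_t\delta^t(p-ER_t)=o(p)$.

Since $r_u\beta^t\le kr_f\delta^t$, the user's welfare under monopoly is $p-o(p)$. By Proposition 3, her welfare under competition is $np/(1+k)+o(p)$. ∎
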